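# A Short Best-of-Both-Worlds Proof for Causal Bandits with Mediator Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal bandit with graph $A\to Z\to\ell\leftarrow U$, the action $A$ affects the loss $\ell$ only through an observed mediator $Z$. Anonymous (2026) introduced *Causal Tsallis-INF* for this problem. They proved an $O(\sqrt{\min\{|\mathcal A|,|\mathcal Z|\}T})$ adversarial regret bound, together with a logarithmic bound under self-bounding that adapts to the smaller of an action complexity and a mediator complexity. We give a short, self-contained proof of their theorem for the same algorithm, the whole range of its parameters, and the same coefficient of $\log T$. We measure how the square roots of the probabilities move. In these coordinates the one-round gain is exactly quadratic, the objective grows at least quadratically, and passing from actions to mediators is a triangle inequality. Every stability bound then follows by completing a square.

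## 1 Introduction

Consider a learner whose action $A$ generates a mediator $Z$ through a known mechanism. The loss depends on $Z$ and on a hidden variable $U$, which may be stochastic or adversarial. Several actions can generate the same mediator, so one observation is informative about many actions. The problem appears in work on causal bandits (Lattimore et al., 2016; Lu et al., 2020) and on mediator feedback (Eldowa et al., 2024).

For ordinary bandits, Zimmert & Seldin (2021) showed that Tsallis-INF attains the optimal rates in both loss regimes, and Lee & Orabona (2025) shortened the analysis for importance-weighted estimates. Anonymous (2026) extended the algorithm to mediator feedback. Their Causal Tsallis-INF runs Follow-the-Regularized-Leader (FTRL) with the maximum of two negative $\frac12$-Tsallis entropies, plus an auxiliary entropy of power $\alpha>\frac12$. A later preprint with the same title (Drazkowski et al., 2027) smooths the maximum and drops the auxiliary term. Its guarantees concern that different algorithm, which we do not analyze.

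The proof of Anonymous (2026) comprises twenty-two numbered statements, mostly because of two difficulties. The maximum is not differentiable, which they address with a calculus of subgradients. Also, negative loss estimates can push the iterate to where the auxiliary entropy is flatter, which they address by differentiating and integrating along a path of minimizers. Our proof has five lemmas and needs neither device. Table 1 compares the two arguments, and Appendix A credits the ideas we retain. The simplification has three sources.

- **One branch of the maximum per direction.** Towards any given point, some active branch satisfies the ordinary first-order optimality condition. This is the only form of optimality that the stability bounds need.
- **One quadratic growth bound.** All three Bregman divergences dominate weighted squared Hellinger distances whose weights depend only on the current iterate. The bound holds on the whole simplex, so we never have to locate the next iterate.
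- **One inequality between the two spaces.** The Euclidean triangle inequality transfers the curvature of both action entropies to each mediator. The action and mediator rates then come out of a single calculation.

Table 1: **Comparison of the two proofs.** Labels C.x refer to Anonymous (2026).

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Nonsmooth maximum | Splitting, representing and measurably selecting subgradients (C.3–C.5) | One active branch |
| From actions to mediators | Row moments and a Hessian comparison (C.6, C.7) | Triangle inequality |
| Power $\alpha$ with signed estimates | Envelope argument and minimizing paths (C.8–C.11) | AM–GM |
| Uniform stability | Stability calculus and two allocations of curvature (C.1, C.12, C.13) | One completed square |
| Local stability | Three contributions, one split between the branches (C.16, C.17) | Two completed squares |
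| Lower-order terms | Two variational problems (C.20) | Sorting a sequence |

## 2 Problem setup

The action set $\mathcal A$ has $n$ elements and the mediator set $\mathcal Z$ has $m$ elements. Column $M_{\cdot,a}$ of a known matrix $M$ is the distribution of the mediator under action $a$. Unreachable mediators are discarded, so no row of $M$ is zero. We write $\mathcal P$ for the probability simplex over $\mathcal A$, and $e_a,e_z$ for unit vectors.

In round $t$ the learner uses the history $\mathcal H_{t-1}$ to choose $p_t\in\mathcal P$. It draws $A_t\sim p_t$ and observes $Z_t\sim M_{\cdot,A_t}$ and $\ell_t(Z_t)$. Thus $Z_t$ has conditional distribution $q_t=Mp_t$. Write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$.

Our only standing assumption on the loss vector $\ell_t\in[0,1]^m$ is that it is conditionally independent of $(A_t,Z_t)$ given $\mathcal H_{t-1}$. This covers *adversarial* losses, which are fixed in advance, and *stochastic* losses, for which $\mathbb E_{t-1}[\ell_t]$ is a fixed vector $\mu$. The pseudo-regret is

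$$\mathrm{Reg}_T=\max_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\langle \ell_t,M_{\cdot,A_t}-M_{\cdot,a}\rangle=\max_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\langle \ell_t,q_t-M_{\cdot,a}\rangle. \tag{1}$$

It vanishes if $n=1$ or $m=1$, so we assume $n,m\ge2$.

## 3 Causal Tsallis-INF

We restate the algorithm of Anonymous (2026). Its parameters are $c>1/4$, $\rho>0$ and $\alpha\in(1/2,1)$.

**Loss estimates.** The reduced-variance estimate is a baseline plus a residual:

$$\hat\ell_t=b_t+\frac{\varepsilon_t}{q_t(Z_t)}e_{Z_t},\qquad b_t(z)=\tfrac12\mathbb 1\{q_t(z)\ge 16/t\},\qquad \varepsilon_t=\ell_t(Z_t)-b_t(Z_t). \tag{2}$$

The cumulative estimate for the actions is $L_t=\sum_{s=1}^tM^\top\hat\ell_s$, with $L_0=0$.

**Regularizers.** With $h_a=\sum_z\sqrt{M_{z,a}}$, define

$$\psi_{\mathcal A}(p)=1-\sum_a\sqrt{p_a},\qquad \psi_{\mathcal J}(p)=\langle h,p\rangle-\sum_z\sqrt{(Mp)_z},\qquad \psi_\alpha(p)=\frac{1-\sum_ap_a^\alpha}{\alpha(1-\alpha)}. \tag{3}$$

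Let $\psi_\wedge=\max\{\psi_{\mathcal A},\psi_{\mathcal J}\}$ and $\psi=c\psi_\wedge+\Lambda\psi_\alpha$, where

$$\Lambda=\rho\lambda_\alpha,\qquad \lambda_\alpha=\min\left\{\sqrt{\frac{n^\alpha}{D_\alpha}},\frac{\sqrt m-1}{D_\alpha}\right\},\qquad D_\alpha=\frac{n^{1-\alpha}-1}{\alpha(1-\alpha)}. \tag{4}$$

**Update.** The algorithm plays

$$p_t=\operatorname*{arg\,min}_{p\in\mathcal P}F_t(p),\qquad F_t(p)=\langle L_{t-1},p\rangle+\sqrt t\,\psi(p). \tag{5}$$

## 4 Main results

**Self-bounding.** For $\Delta_{\mathcal A}\in[0,1]^n$, let $\Gamma(p)=\langle p,\Delta_{\mathcal A}\rangle$. For $C\ge0$, the $(\Delta_{\mathcal A},C,T)$ *self-bounding constraint* is

$$\mathrm{Reg}_T\ge\sum_{t=1}^T\mathbb E[\Gamma(p_t)]-C. \tag{6}$$

We use it only for the algorithm above and only at the horizon $T$.

**Complexity measures.** Suppose that $\Delta_{\mathcal A}$ has a unique zero $a^\star$, and let $\mathcal U=\{z:M_{z,a^\star}=0\}$. The action complexity and the attainable mediator complexity are

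$$S_{\mathcal A}=\sum_{a\ne a^\star}\frac1{\Delta_{\mathcal A}(a)},\qquad S^{\mathrm a}_{\mathcal Z}=\sup_{p\in\mathcal P:\,\Gamma(p)>0}\frac{\big(\sum_{z\in\mathcal U}\sqrt{(Mp)_z}\big)^2}{\Gamma(p)}. \tag{7}$$

**Theorem 4.1** (Anonymous, 2026, Theorem 4.1). *Let $c>1/4$, $\rho>0$ and $\alpha\in(1/2,1)$, and set*

$$\nu_c=\max\left\{\frac2c,\frac1{2(c-1/4)}\right\},\qquad \kappa_c=2\left(\frac c2+\nu_c\right)^2.$$

*Causal Tsallis-INF has the following guarantees for every $T\ge1$.*

*(a) For every loss process,*

$$\mathrm{Reg}_T\le\left(c+\frac{\rho+5\max\{1/\rho,\ 8/(c-1/4)\}}{\sqrt{\alpha(1-\alpha)}}\right)\sqrt{\min\{n,m\}\,T}. \tag{8}$$

*(b) Let $\Delta_{\mathcal A}$ have a unique zero $a^\star$. There is a finite $K\ge0$, determined by $M,\Delta_{\mathcal A},\alpha,c$ and $\rho\lambda_\alpha$, such that (6) implies*

$$\mathrm{Reg}_T\le B_T+2\sqrt{CB_T},\qquad B_T=K+\kappa_c\min\{S_{\mathcal A},S^{\mathrm a}_{\mathcal Z}\}(1+\log T). \tag{9}$$

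*(c) Stochastic losses satisfy (6) with their action gaps and $C=0$. Hence $\mathrm{Reg}_T\le B_T$ when the optimal action $a^\star$ is unique. If also $M_{z,a^\star}>0$ for all $z$, then $\mathrm{Reg}_T\le K$.*

Appendix B contains the proof. Since $c/2+\nu_c\ge c/2+2/c\ge2$, with equality throughout at $c=2$, the smallest coefficient is $\kappa_2=8$.

The original theorem leaves $K$ and the constant in (8) unspecified. Our values for these two constants differ from those computed in the original appendix and may be larger. The coefficient $\kappa_c$ is identical.

## 5 Conclusions

The stability of Causal Tsallis-INF rests on one fact: its objective grows quadratically in square-root coordinates. Once this is established, neither the kink of the regularizer nor the sign of the estimates needs further machinery. The same growth bound gives the adversarial, logarithmic and constant regret guarantees.

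**Future work.** It would be useful to know whether these coordinates also help with several optimal actions, or with the smoothed regularizer of Drazkowski et al. (2027).

## A Additional related literature

The decomposition into stability and penalty is standard. Its combination with self-bounding, and the shifting of losses to remove the optimal action from the stability term, follow Zimmert & Seldin (2021) and Lee & Orabona (2025).

From Anonymous (2026) we keep the following ideas, and we prove each in the form we need:

- splitting the estimate into a baseline and a residual;
- the observation that both branches of $\psi_\wedge$ are curved in each mediator coordinate (their Lemma C.7);
- treating mediators inside and outside $\mathcal U$ separately, and comparing entropies with square-root widths (their Lemmas C.15–C.17);
- the quadratic inequality that closes the argument (their Theorem C.21).

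Inequality (15) below is the classical argument for data processing of the Hellinger distance, applied to one output. The scalar inequality used for $\psi_\alpha$ in Lemma B.2 is the refinement of Young's inequality by Kittaneh & Manasrah (2010), and we include its one-line proof. Other treatments of Tsallis divergences locate a scalar maximizer under a lower bound on the loss (Ito et al., 2024, Lemma 8) or compare the divergence with the $\ell_1$ distance (Beretta et al., 2026).

## B Proofs

Section B.2 reduces the regret to stability and penalty terms, and Section B.3 proves the growth bound. Section B.4 deduces part (a) of Theorem 4.1. Section B.5 shows that near a fixed action the stability is at most a multiple of the penalty, up to a lower-order term. Section B.6 deduces parts (b) and (c).

### B.1 Preliminaries

By *completing the square* we mean the inequality

$$2x\sqrt y-ky\le x^2/k\qquad(x,y\ge0,\ k>0). \tag{10}$$

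**Range of the regularizer.** The functions in (3) are continuous, convex and zero at the vertices of $\mathcal P$, hence nonpositive. Jensen's inequality gives $-\psi_{\mathcal A}\le\sqrt n$, $-\psi_{\mathcal J}\le\sqrt m$ and $-\psi_\alpha\le D_\alpha$. Therefore

$$0\le-\psi\le D:=c\sqrt{\min\{n,m\}}+\Lambda D_\alpha. \tag{11}$$

**The iterates.** Since $\psi_\alpha$ is strictly convex, $p_t$ is unique and depends continuously on $L_{t-1}$. Suppose that $p_t(a)=0$, and move to $u=(1-\tau)p_t+\tau e_a$. The term $-u_a^\alpha$ in $\psi_\alpha$ lowers $F_t$ by a positive multiple of $\tau^\alpha$. The rest of $F_t$ is convex and finite on $\mathcal P$, so it rises by at most a multiple of $\tau$. This contradicts optimality for small $\tau$. Hence all coordinates of $p_t$ and $q_t$ are positive.

**The estimator.** Conditional independence gives $\mathbb E_{t-1}[\hat\ell_t]=\mathbb E_{t-1}[\ell_t]$. The estimates are integrable because $\mathbb E_{t-1}|\hat\ell_t(z)|\le3/2$. By (2),

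$$|\varepsilon_t|\le1,\qquad\text{and}\qquad \varepsilon_t<0\ \Longrightarrow\ |\varepsilon_t|\le\tfrac12\ \text{ and }\ q_t(Z_t)\ge16/t. \tag{12}$$

### B.2 The FTRL decomposition

Define the stability term

$$s_t=\max_{u\in\mathcal P}\Big\{\langle\hat\ell_t,q_t-Mu\rangle-\big[F_t(u)-F_t(p_t)\big]\Big\}\ge0. \tag{13}$$

**Lemma B.1** (Stability and penalty). $\displaystyle \mathrm{Reg}_T\le\sum_{t=1}^T\mathbb E\big[s_t-(\sqrt t-\sqrt{t-1})\,\psi(p_t)\big].$

*Proof.* Let $\Phi_t=\min_{u\in\mathcal P}\{\langle L_t,u\rangle+\sqrt t\,\psi(u)\}$. Then

$$s_t=\langle\hat\ell_t,q_t\rangle+F_t(p_t)-\Phi_t\qquad\text{and}\qquad\Phi_{t-1}\le F_t(p_t)-(\sqrt t-\sqrt{t-1})\,\psi(p_t).$$

Eliminating $F_t(p_t)$ gives

$$\langle\hat\ell_t,q_t\rangle\le\Phi_t-\Phi_{t-1}+s_t-(\sqrt t-\sqrt{t-1})\,\psi(p_t).$$

Sum over $t$, use $\Phi_0=0$ and $\Phi_T\le L_T(a)$ for every $a$, and take expectations. Unbiasedness and (1) give the claim. ∎

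### B.3 The regularizer in square-root coordinates

Fix a round $t$ and omit its index from $p,q,b,\varepsilon,Z$ and $\hat\ell$. For $u\in\mathcal P$, let

$$d_a=\sqrt{u_a}-\sqrt{p_a},\qquad \delta_z=\sqrt{(Mu)_z}-\sqrt{q_z}.$$

Differences of probabilities are quadratic in these coordinates:

$$p_a-u_a=-2\sqrt{p_a}\,d_a-d_a^2,\qquad q_z-(Mu)_z=-2\sqrt{q_z}\,\delta_z-\delta_z^2. \tag{14}$$

The vectors $(\sqrt{M_{z,a}u_a})_a$ and $(\sqrt{M_{z,a}p_a})_a$ have Euclidean norms $\sqrt{(Mu)_z}$ and $\sqrt{q_z}$. The triangle inequality therefore gives

$$\delta_z^2\le\sum_aM_{z,a}d_a^2. \tag{15}$$

Set $w_z=\sqrt{q_z}$ if $\psi_{\mathcal J}(p)\ge\psi_{\mathcal A}(p)$, and $w_z=\max_aM_{z,a}\sqrt{p_a}$ otherwise. These weights do not depend on $u$ or on the observation in round $t$. Since $M_{z,a}^2p_a\le q_z$, in both cases

$$0<\max_aM_{z,a}\sqrt{p_a}\le w_z\le\sqrt{q_z}. \tag{16}$$

We measure the displacement from $p$ to $u$ by two numbers,

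$$X=\max_z\frac{\delta_z^2}{w_z},\qquad Y=\sum_a\frac{d_a^2}{p_a^{1-\alpha}}.$$

**Lemma B.2** (Quadratic growth). *For every $u\in\mathcal P$,*

$$F_t(u)-F_t(p)\ge\sqrt t\,\Big(\frac c2X+\Lambda Y\Big).$$

*Proof.* For a function $f$ differentiable at $p$, write $\mathcal B_f=f(u)-f(p)-\langle\nabla f(p),u-p\rangle$.

*Choosing a branch.* One of the two functions $f\in\{\psi_{\mathcal A},\psi_{\mathcal J}\}$ equals $\psi_\wedge$ at $p+\tau(u-p)$ along a sequence $\tau\downarrow0$. By continuity it also equals $\psi_\wedge$ at $p$. Let $\tilde F$ be $F_t$ with $\psi_\wedge$ replaced by $f$. Then $\tilde F$ is differentiable at $p$, and $\tilde F\le F_t$ with equality at $p$ and along the sequence. As $p$ minimizes $F_t$, we get $\langle\nabla\tilde F(p),u-p\rangle\ge0$. Hence

$$F_t(u)-F_t(p)\ge\tilde F(u)-\tilde F(p)\ge\mathcal B_{\tilde F}=\sqrt t\,(c\,\mathcal B_f+\Lambda\,\mathcal B_{\psi_\alpha}).$$

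*The branch controls $X$.* If $f=\psi_{\mathcal J}$, then $w_z=\sqrt{q_z}$, and (14) gives $2\mathcal B_f=\sum_z\delta_z^2/\sqrt{q_z}\ge X$. If $f=\psi_{\mathcal A}$, then (14) gives $2\mathcal B_f=\sum_ad_a^2/\sqrt{p_a}$. By (15) and (16), $\delta_z^2\le w_z\sum_ad_a^2/\sqrt{p_a}$ for every $z$, so again $2\mathcal B_f\ge X$.

*The auxiliary term controls $Y$.* For $x\ge0$, weighted AM–GM gives $x^\alpha\le(2\alpha-1)x+(2-2\alpha)\sqrt x$. Equivalently,

$$1-\alpha+\alpha x-x^\alpha\ge(1-\alpha)(\sqrt x-1)^2.$$

With $x_a=u_a/p_a$, this yields

$$\mathcal B_{\psi_\alpha}=\sum_ap_a^\alpha\,\frac{1-\alpha+\alpha x_a-x_a^\alpha}{\alpha(1-\alpha)}\ge\frac Y\alpha\ge Y.\qquad∎$$

The residual is also easy to bound in these coordinates. If $\varepsilon<0$, then (12) and (16) give $-\varepsilon\delta_Z^2/q_Z\le X/(2\sqrt{q_Z})\le\sqrt t\,X/8$. So for either sign of $\varepsilon$, (14) gives

$$\frac{\varepsilon}{q_Z}\big(q_Z-(Mu)_Z\big)\le\frac{2|\varepsilon\delta_Z|}{\sqrt{q_Z}}+\mathbb 1\{\varepsilon<0\}\frac{\sqrt t}8X. \tag{17}$$

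A negative residual thus lowers the coefficient $c/2$ of Lemma B.2 to $\gamma:=c/2-1/8$, which is positive because $c>1/4$.

### B.4 Uniform stability and the adversarial rate

**Lemma B.3** (Uniform stability). *Let $G=\min\{\sqrt m/\gamma,\ n^\alpha/\Lambda\}$. For every $t\ge1$,*

$$\mathbb E_{t-1}[s_t]\le\frac{5G}{2\sqrt t}.$$

*Proof.* Fix $u$ and let $Q=\gamma X+\Lambda Y$. By (16), $\delta_z^2\le\sqrt{q_z}\,X$. By (15) and $d_a^2\le p_a^{1-\alpha}Y$, also $\delta_z^2\le Y\sum_aM_{z,a}p_a^{1-\alpha}$. Hence

$$\delta_z^2\le g_zQ,\qquad\text{where}\quad g_z=\min\Big\{\frac{\sqrt{q_z}}\gamma,\ \frac1\Lambda\sum_aM_{z,a}p_a^{1-\alpha}\Big\}.$$

The columns of $M$ sum to one, $\sum_z\sqrt{q_z}\le\sqrt m$, and $\sum_ap_a^{1-\alpha}\le n^\alpha$. Thus $\sum_zg_z\le G$.

For the baseline, (14), $0\le b_z\le\frac12$ and Cauchy–Schwarz give

$$\langle b,q-Mu\rangle\le\sum_z\sqrt{q_z}\,|\delta_z|\le\Big(\sum_z\delta_z^2\Big)^{1/2}\le\sqrt{GQ}.$$

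Add (17), apply Lemma B.2, and complete the square. The expression maximized in (13) is at most

$$\Big(\sqrt G+2\sqrt{g_Z/q_Z}\Big)\sqrt Q-\sqrt t\,Q\le\frac{\big(\sqrt G+2\sqrt{g_Z/q_Z}\big)^2}{4\sqrt t}\le\frac{G/2+2g_Z/q_Z}{\sqrt t}.$$

The right side does not depend on $u$, and $\mathbb E_{t-1}[g_Z/q_Z]=\sum_zg_z\le G$. ∎

**Proof of Theorem 4.1(a).** Lemmas B.1 and B.3, with (11) and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, give

$$\mathrm{Reg}_T\le(D+5G)\sqrt T.$$

By (4), $D=c\sqrt{\min\{n,m\}}+\rho\omega$, where

$$\omega:=\lambda_\alpha D_\alpha=\min\big\{\sqrt{n^\alpha D_\alpha},\ \sqrt m-1\big\}\le\sqrt{\frac{\min\{n,m\}}{\alpha(1-\alpha)}}.$$

If $\omega=\sqrt{n^\alpha D_\alpha}$, then $G\le n^\alpha/\Lambda=\omega/\rho$. Otherwise $\omega=\sqrt m-1\ge\sqrt m/4$, since $m\ge2$, and so $G\le4\omega/\gamma=8\omega/(c-1/4)$. This proves (8). ∎

### B.5 Stability near a reference action

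Let $a^\star$ and $\mathcal U$ be as in Section 4. Put $q^\star=M_{\cdot,a^\star}$ and $\beta=\min_{z\notin\mathcal U}q_z^\star>0$. For $p\in\mathcal P$ and $q=Mp$, define

$$r=1-p_{a^\star},\qquad W_{\mathcal A}=\sum_{a\ne a^\star}\sqrt{p_a},\qquad W_{\mathcal U}=\sum_{z\in\mathcal U}\sqrt{q_z}.$$

We write $O_\star(x)$ for a quantity of absolute value at most $kx$, where $k$ depends only on $M,a^\star,\alpha,c$ and $\Lambda$. In particular, $k$ does not depend on $p,t,T,C$ or the losses.

**Lemma B.4** (Entropies and widths). *For every $p\in\mathcal P$,*

$$-\psi_{\mathcal A}(p)=W_{\mathcal A}+O_\star(r),\qquad-\psi_{\mathcal J}(p)=W_{\mathcal U}+O_\star(r),\qquad-\psi_\alpha(p)=O_\star(r^\alpha).$$

*Proof.* First, $\psi_{\mathcal A}(p)+W_{\mathcal A}=1-\sqrt{1-r}\in[0,r]$. Second,

$$\psi_{\mathcal J}(p)+W_{\mathcal U}=\sum_{a\ne a^\star}p_a(h_a-h_{a^\star})+\sum_{z\notin\mathcal U}\frac{q_z^\star-q_z}{\sqrt{q_z^\star}+\sqrt{q_z}}.$$

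Since $0\le h_a\le\sqrt m$ and $|q_z-q_z^\star|\le r$, this has absolute value at most $(\sqrt m+m/\sqrt\beta)\,r$. Third, $0\le\sum_ap_a^\alpha-1\le\sum_{a\ne a^\star}p_a^\alpha\le nr^\alpha$. ∎

**Lemma B.5** (Local stability). *For every $t\ge t_0:=(6/(\beta\Lambda))^2$, with $p=p_t$,*

$$\sqrt t\;\mathbb E_{t-1}[s_t]\le-\nu_c\,\psi_\wedge(p)+O_\star(r).$$

*Proof.* If $r>1/2$, Lemma B.3 bounds the left side by $5Gr$, which suffices because $\psi_\wedge\le0$. So assume $r\le1/2$. Then $q_z\ge\beta/2$ for all $z\notin\mathcal U$. Define $v$ by

$$\hat\ell=v+\mathbb 1\{Z\in\mathcal U\}\frac\varepsilon{q_Z}e_Z.$$

Fix $u$. We control $v$ by the $Y$ term of Lemma B.2 and the remainder by the $X$ term.

*The bounded part.* Any two coordinates of $v$ differ by at most $\frac12+\frac2\beta\le V:=3/\beta$. The same holds for $\bar v=M^\top v$, whose coordinates are averages of those of $v$. By (14), Cauchy–Schwarz and $\sum_ad_a^2\le Y$,

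$$\langle v,q-Mu\rangle=\sum_{a\ne a^\star}(\bar v_a-\bar v_{a^\star})(p_a-u_a)\le V\sum_{a\ne a^\star}\big(2\sqrt{p_a}\,|d_a|+d_a^2\big)\le2V\sqrt{rY}+VY.$$

The condition $t\ge t_0$ says that $V\le\Lambda\sqrt t/2$. Completing the square gives

$$\langle v,q-Mu\rangle-\Lambda\sqrt t\,Y\le\frac{2V^2r}{\Lambda\sqrt t}. \tag{18}$$

*The remainder.* Insert $|\delta_Z|\le\sqrt{w_ZX}$ into (17) and complete the square:

$$\frac\varepsilon{q_Z}\big(q_Z-(Mu)_Z\big)-\frac c2\sqrt t\,X\le\frac{\varepsilon^2}{c/2-\mathbb 1\{\varepsilon<0\}/8}\cdot\frac{w_Z}{q_Z\sqrt t}\le\frac{\nu_c\,w_Z}{q_Z\sqrt t}. \tag{19}$$

The last step uses (12): the first fraction is at most $2/c$ if $\varepsilon\ge0$, and at most $1/(2(c-1/4))$ if $\varepsilon<0$.

*Averaging.* Apply Lemma B.2 in (13). Use (18) for every observation, and add (19) when $Z\in\mathcal U$. Since $Z\sim q$,

$$\sqrt t\;\mathbb E_{t-1}[s_t]\le\nu_c\sum_{z\in\mathcal U}w_z+\frac{2V^2}\Lambda r.$$

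If $\psi_{\mathcal J}(p)\ge\psi_{\mathcal A}(p)$, the sum equals $W_{\mathcal U}$. Otherwise, as $M_{z,a^\star}=0$ on $\mathcal U$, it is at most $\sum_{z\in\mathcal U}\sum_{a\ne a^\star}M_{z,a}\sqrt{p_a}\le W_{\mathcal A}$. In each case we obtain the width of a branch attaining the maximum at $p$. By Lemma B.4, that width is $-\psi_\wedge(p)+O_\star(r)$. ∎

### B.6 Gaps and self-bounding

**Proof of Theorem 4.1(b).** Write $a_c=c/2+\nu_c$, $S=\min\{S_{\mathcal A},S^{\mathrm a}_{\mathcal Z}\}$ and $r_t=1-p_t(a^\star)$.

*Combining stability and penalty.* The numbers $\sqrt t-\sqrt{t-1}-1/(2\sqrt t)$ are nonnegative, and their sum over $t\le T$ is at most $\sqrt T-(\sqrt{T+1}-1)\le1$. Replacing $\sqrt t-\sqrt{t-1}$ by $1/(2\sqrt t)$ in Lemma B.1 therefore costs at most $D$.

Bound the stability by Lemma B.3 for $t<t_0$ and by Lemma B.5 for $t\ge t_0$. Bound $-\psi_\alpha$ by Lemma B.4, and use $r_t\le r_t^\alpha$. With $K_0=D+5G\sqrt{t_0}$, we obtain

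$$\mathrm{Reg}_T\le K_0+\sum_{t=1}^T\frac{\mathbb E\big[-a_c\psi_\wedge(p_t)+O_\star(r_t^\alpha)\big]}{\sqrt t}. \tag{20}$$

*Introducing the gaps.* Cauchy–Schwarz gives $W_{\mathcal A}^2\le S_{\mathcal A}\Gamma(p)$. Definition (7) gives $W_{\mathcal U}^2\le S^{\mathrm a}_{\mathcal Z}\Gamma(p)$ when $\Gamma(p)>0$. If $\Gamma(p)=0$, then $p=e_{a^\star}$ and both widths vanish. Hence Lemma B.4 yields

$$-\psi_\wedge(p)\le\sqrt{S\,\Gamma(p)}+O_\star(r).$$

Also $r\le\Gamma(p)/\min_{a\ne a^\star}\Delta_{\mathcal A}(a)$. Put $x_t=\mathbb E[\Gamma(p_t)]\in[0,1]$. By Jensen's inequality, (20) becomes

$$\mathrm{Reg}_T\le K_0+a_c\sqrt S\sum_{t=1}^T\sqrt{\frac{x_t}t}+K_1\sum_{t=1}^T\frac{x_t^\alpha}{\sqrt t}, \tag{21}$$

where $K_1\ge0$ depends only on $M,\Delta_{\mathcal A},\alpha,c$ and $\Lambda$.

*Summing over rounds.* Let $\Sigma=\sum_{t\le T}x_t$. By Cauchy–Schwarz, the first sum in (21) is at most $\sqrt{(1+\log T)\Sigma}$. Sorting the $x_t$ in nonincreasing order can only increase the second sum, and after sorting $x_t\le\min\{1,\Sigma/t\}$. Therefore

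$$\sum_{t=1}^T\frac{x_t^\alpha}{\sqrt t}\le\int_0^\infty\frac{\min\{1,\Sigma/s\}^\alpha}{\sqrt s}\,ds=\frac{4\alpha}{2\alpha-1}\sqrt\Sigma.$$

Set $K_2=4\alpha K_1/(2\alpha-1)$ and $H=a_c\sqrt{S(1+\log T)}+K_2$. Then (21) and the constraint (6) give

$$\mathrm{Reg}_T\le K_0+H\sqrt\Sigma\le K_0+H\sqrt{\mathrm{Reg}_T+C}.$$

*Solving for the regret.* We may assume $\mathrm{Reg}_T\ge0$. Then $H\sqrt{\mathrm{Reg}_T+C}\le\frac12H^2+\frac12\mathrm{Reg}_T+H\sqrt C$, so

$$\mathrm{Reg}_T\le2K_0+H^2+2H\sqrt C.$$

Take $K=2K_0+2K_2^2$, which depends only on $M,\Delta_{\mathcal A},\alpha,c$ and $\Lambda$. Since $\kappa_c=2a_c^2$, we have $2K_0+H^2\le B_T$, and in particular $H\le\sqrt{B_T}$. This proves (9). ∎

**Proof of Theorem 4.1(c).** Let $a^\star$ minimize $\langle\mu,M_{\cdot,a}\rangle$, and let $\Delta_{\mathcal A}(a)=\langle\mu,M_{\cdot,a}-M_{\cdot,a^\star}\rangle\in[0,1]$. For any learner, conditioning on the history in (1) gives $\mathrm{Reg}_T=\sum_t\mathbb E[\Gamma(p_t)]$. This is (6) with $C=0$, so part (b) gives $\mathrm{Reg}_T\le B_T$ when $a^\star$ is unique. If $M_{z,a^\star}>0$ for every $z$, then $\mathcal U=\varnothing$, so $S^{\mathrm a}_{\mathcal Z}=0$ and $B_T=K$. ∎
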